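# A loop-by-loop proof for practical prescribed-time dynamic surface control with vanishing σ-modification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golestani, Song, Liu, Duan and Kong recently proposed an adaptive dynamic surface controller for strict-feedback systems with unmodeled dynamics. We give a short proof of their main theorem, based on one scalar lemma applied to each adaptive loop separately. Boundedness, prescribed performance and asymptotic convergence are obtained for all gains, under the bound on the derivatives of the virtual controls that the original proof uses implicitly. This bound cannot simply be omitted: without it, the theorem is false for a second-order plant. Arbitrary precision at the prescribed time, and on any given finite window after it, is proved without the bound, for gains chosen according to the plant and a compact set of initial states.

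## 1 Introduction

Dynamic surface control (DSC) replaces the repeated differentiations of backstepping by filters (Swaroop et al., 2000). It can be combined with prescribed performance bounds (Bechlioulis and Rovithakis, 2008), with time-varying gains that enforce a deadline (Song et al., 2017), and with a signal that dominates unmodeled dynamics (Jiang and Praly, 1998). The σ-modification of Ioannou and Kokotović (1984) prevents parameter drift but leaves a residual error. Nonlinear filters (Liu, 2018) and integrable leakage (Li, 2022) have been proposed to recover asymptotic tracking. For smooth matched uncertainties, Gkesoulis et al. (2026) obtain asymptotic tracking with prescribed performance by a different controller.

Golestani et al. (2026), cited below as [G], bring these tools together. Their Theorem 1 asserts that:

1. all signals are bounded;
2. the tracking error respects the performance bound;
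3. all errors become arbitrarily small at a prescribed time $T$ and then tend to zero.

Their proof is the only one known to us. It builds a composite Lyapunov function $V_n$ by an $n$-step recursion, quotes five lemmas, and ends with Barbalat's lemma.

One point in the statement must be settled first. The theorem assumes a bound on $V_n(0)$, and $V_n$ contains constants $\gamma_j$. The text of [G] describes $\gamma_1$ as a bound on the virtual control $\alpha_1$. However, the passage from (15) to (21) in [G], repeated in each later step, uses

$$-\omega_j\dot\alpha_j\le\gamma_j|\omega_j|,\qquad 1\le j\le n-1, \tag{H}$$

where $\omega_j$ is the filter error. Thus $\gamma_j$ serves as a bound on the *derivative* of $\alpha_j$. We make (H) an explicit hypothesis. **Read without (H), the theorem is false.**

The contributions are as follows.

1. Under (H), we prove boundedness, prescribed performance and asymptotic convergence for the controller of [G]. No composite Lyapunov function, quoted lemma or Barbalat argument is needed.
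2. Without (H), we prove the prescribed-time precision semi-globally, by choosing the feedback and filter gains in order.
3. We show that (H) can neither be dropped nor be replaced by a bound on $\alpha_j$ itself.

The ingredients are classical. Lemma 1 is the usual calculation for adaptive bounding with integrable residuals, as in Corless and Leitmann (1983) and Li (2022). Inequality (4) is a form of the one that [G] takes from Li (2022), and estimate (2) is due to Jiang and Praly (1998). Working with a maximal solution inside the funnel follows Ilchmann et al. (2002). Choosing gains successively goes back at least to Teel and Praly (1995) and Swaroop et al. (2000). The simplification here is to treat this closed loop as a cascade, in which each adaptive term absorbs its own couplings and, in the first loop, the barrier factor.

Section 2 states the problem, Section 3 proves the theorem, Section 4 gives two examples, and Section 5 concludes.

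## 2 Problem Formulation

### 2.1 System dynamics

With $\bar x_i=(x_1,\dots,x_i)$ and $x_{n+1}=u$, the plant is

$$\dot\xi=q(\xi,x,t),\qquad \dot x_i=g_i(t)x_{i+1}+f_i,\qquad f_i=\theta_i^\top(t)\phi_i(\bar x_i)+\Delta_i(t,x,\xi), \tag{1}$$

for $1\le i\le n$. The $\theta_i$ are bounded and the $\phi_i$ are continuous. The right-hand sides are measurable in $t$, continuous in the state and locally bounded. Differential relations are understood almost everywhere.

**Assumption 1.** The reference $y_d$ is $C^1$, and $y_d,\dot y_d$ are bounded.

**Assumption 2.** There are constants with $0<\underline g_i\le g_i(t)\le\bar g_i$.

**Assumption 3.** $|\Delta_i|\le p_i^*\psi_{i1}(\|\bar x_i\|)+p_i^*\psi_{i2}(\|\xi\|)$, where $p_i^*>0$, the functions $\psi_{i1},\psi_{i2}$ are continuous and nonnegative, and $\psi_{i2}$ is nondecreasing.

**Assumption 4.** For some $C^1$ function $V$, class $\mathcal K_\infty$ functions $\varpi_1,\varpi_2,\Upsilon$, and constants $c>0$, $d\ge0$,

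$$\varpi_1(\|\xi\|)\le V(\xi)\le\varpi_2(\|\xi\|),\qquad \frac{\partial V}{\partial\xi}\,q\le-cV+\Upsilon(|x_1|)+d .$$

Fix $\bar c\in(0,c)$ and a continuous function $\bar\Upsilon(x_1)\ge\Upsilon(|x_1|)$. The controller generates the signal

$$\dot r=-\bar cr+\bar\Upsilon(x_1)+d,\qquad r(0)>0 .$$

Variation of constants gives $r(t)\ge\exp(-\bar ct)r(0)$ and

$$V(\xi(t))\le r(t)+\exp(-ct)V(\xi(0))-\exp(-\bar ct)r(0). \tag{2}$$

Hence $V(\xi)\le r$ after some finite time $T^0$. Let $b$ be the indicator function of $[0,T^0]$. If $x_1$ is bounded, then $r$ and $\xi$ are bounded in terms of $\sup|x_1|$ and their initial values. In that case, for some constant $C$,

$$|\Delta_i|\le p_i^*\Psi_i+Cb,\qquad \Psi_i:=\psi_{i1}(\|\bar x_i\|)+\psi_{i2}(\varpi_1^{-1}(2r)). \tag{3}$$

**Lemma 1.** *On $[0,t_f)$, with $t_f\le\infty$, let $Y\ge0$ and $\hat a$ be locally absolutely continuous and satisfy*

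$$\dot Y\le-kY+(a-\hat a)m+h,\qquad \dot{\hat a}=\iota\,(m-2\sigma_2\hat a).$$

*Here $k,\iota>0$ and $a$ are constants, $m,h,\sigma_2\ge0$, and $h,\sigma_2$ are integrable. Then $Y$ and $\hat a$ are bounded and $Y$ is integrable. If $t_f=\infty$, then $Y(t)\to0$.*

**Proof.** The function $U=Y+(a-\hat a)^2/(2\iota)$ satisfies

$$\dot U\le-kY+2\sigma_2(a-\hat a)\hat a+h\le-kY+\tfrac12a^2\sigma_2+h .$$

Integration shows that $Y$ and $\hat a$ are bounded and that $Y$ is integrable. Integrating the equation for $\hat a$ then shows that $m$ is integrable. So $\dot Y$ is bounded above by an integrable function, and $Y\ge0$ has a limit. If $t_f=\infty$, this limit is zero because $Y$ is integrable. ∎

### 2.2 Control objective

Let $e=x_1-y_d$. The controller should keep all signals bounded and maintain $|e(t)|<\rho(t)$ for a given function $\rho$. The tracking, virtual and filter errors should be below a given tolerance at time $T$ and should tend to zero afterwards.

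## 3 Main results

### 3.1 Performance and rate functions

The functions $\rho$ and $\sigma$ are $C^1$ and constant on $[T,\infty)$. On $[0,T]$, $\rho$ decreases from $\rho_0$ to $\rho_T>0$, and $\sigma$ increases from $1$ to $\bar\sigma$.

The function $\varepsilon>0$ is differentiable and integrable, with $\dot\varepsilon\le\varepsilon_1$ for a constant $\varepsilon_1>0$. It is bounded, since $\varepsilon(t)\le\int_{t-1}^t\varepsilon+\varepsilon_1$ for $t\ge1$.

The leakage gain is $\sigma_2(t)=\sigma(t)$ for $t<T$ and $\sigma_2(t)=\bar\sigma\varepsilon(t-T)$ for $t\ge T$. It is bounded and integrable.

### 3.2 Controller and error inequality

For a scalar $s$ and a scalar or vector $v$, put

$$N(s,v)=\frac{s\|v\|^2}{\sqrt{s^2\|v\|^2+\varepsilon^2}} .$$

Since $p^2/\sqrt{p^2+\varepsilon^2}\ge p^2/(p+\varepsilon)\ge p-\varepsilon$ for $p\ge0$, we have

$$|N(s,v)|\le\|v\|,\qquad sN(s,v)\ge\max\{0,\ |s|\|v\|-\varepsilon\}. \tag{4}$$

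To write all steps at once, set $\rho_1=\rho$ and $\lambda_1=1/(1-z_1^2)$, and set $\rho_i=\lambda_i=1$ for $i\ge2$. Let $\alpha_0^c=y_d$, $\alpha_n=u$ and $s_0=\omega_n=z_{n+1}=0$. For $1\le i\le n$ and $1\le j\le n-1$, define

$$z_i=\frac{x_i-\alpha_{i-1}^c}{\rho_i},\qquad \omega_j=\alpha_j^c-\alpha_j,\qquad \kappa_i=\frac{\lambda_i}{\underline g_i\rho_i},\qquad s_i=\kappa_iz_i,$$

$$\Phi_i=\Big[\frac{s_{i-1}}{\kappa_i},\ \phi_i^\top,\ \hat\psi_i,\ \frac{z_i}{4}\Big]^\top,\qquad m_i=s_iN(s_i,\Phi_i)\ge0 .$$

Here $\hat\psi_i$ stands for $\hat\psi_{i1}+\hat\psi_{i2}$ of [G]. It may be any continuous function of $(t,\bar x_i,z_i,r)$ that is bounded whenever $(\bar x_i,z_i,r)$ is bounded and that satisfies

$$|z_i|\Psi_i\le|z_i\hat\psi_i|+2\varepsilon . \tag{5}$$

The proof in [G] also relies on these properties. One choice is $\hat\psi_i=N(z_i,\Psi_i)$.

With positive gains $\varsigma$ and $\iota$, the controller of [G] reads

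$$\alpha_i=-\frac{N(s_i,\bar\alpha_i)}{\underline g_i},\qquad 
\bar\alpha_i=\varsigma_{z_i}\sigma\rho_iz_i+\frac{z_i}{4\rho_i}-\dot\alpha_{i-1}^c-\dot\rho_iz_i+\hat\vartheta_iN(s_i,\Phi_i), \tag{6}$$

$$\dot\alpha_j^c=-(\varsigma_{\omega_j}\sigma+\kappa_j)\omega_j-N(\omega_j,\hat\gamma_j),\qquad \alpha_j^c(0)=\alpha_j(0), \tag{7}$$

$$\dot{\hat\vartheta}_i=\iota_{\vartheta_i}(m_i-2\sigma_2\hat\vartheta_i),\qquad 
\dot{\hat\gamma}_j=\iota_{\gamma_j}(|\omega_j|-2\sigma_2\hat\gamma_j). \tag{8}$$

The closed loop is defined on the domain $|e|<\rho(t)$, $r>0$. An initial value of $(\xi,x,r,\hat\vartheta,\hat\gamma)$ in this domain is called *admissible*. Every initial state with finite $V_n(0)$ is admissible. A maximal solution lives on an interval $[0,t_f)$, and if $t_f<\infty$ it leaves every compact subset of the domain. On $[0,t_f)$ we have $|x_1|\le\rho_0+\sup|y_d|$. Therefore $r$ and $\xi$ are bounded independently of the gains, and (3) holds.

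Define

$$Y_1=\frac{\log\lambda_1}{2\underline g_1},\qquad Y_i=\frac{z_i^2}{2\underline g_i}\quad(i\ge2).$$

From $z_1^2\le\log\lambda_1\le\lambda_1-1=\lambda_1z_1^2$ we obtain $z_i^2/\underline g_i\le2Y_i\le\rho_is_iz_i$ for every $i$. Since $x_{i+1}=\alpha_i+\omega_i+z_{i+1}$,

$$\dot Y_i=s_i\rho_i\dot z_i=s_i\big(g_i(\alpha_i+\omega_i+z_{i+1})+f_i-\dot\alpha_{i-1}^c-\dot\rho_iz_i\big).$$

By (4) and $g_i\ge\underline g_i$, we have $g_is_i\alpha_i\le\varepsilon-s_i\bar\alpha_i$. Substituting (6), using $\sigma\ge1$ and discarding $-s_iz_i/(4\rho_i)\le0$ gives

$$\dot Y_i\le-2\varsigma_{z_i}Y_i-\hat\vartheta_im_i+\varepsilon+|s_i|\big(\bar g_i|\omega_i|+\bar g_i|z_{i+1}|+|f_i|\big). \tag{9}$$

A solution *satisfies (H)* if the $\alpha_j$ are locally absolutely continuous and (H) holds on $[0,t_f)$ for some constants $\gamma_j$. This is the case if $|\dot\alpha_j|\le\gamma_j$. The controller does not use these constants, and for $n=1$ the condition is empty.

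**Theorem 1.** *Consider the plant (1) under Assumptions 1–4, with the controller (6)–(8).*

**(A)** *For any positive gains and any admissible initial state, every maximal solution that satisfies (H) exists for all $t\ge0$, and:*

1. *the signals $x,\xi,r,z_i,\omega_j,\hat\vartheta_i,\hat\gamma_j,\alpha_j,\alpha_j^c,\dot\alpha_j^c,u$ are bounded;*
2. *$\sup_{t\ge0}|e(t)|/\rho(t)<1$;*
3. *$e$, $z_i$ and $\omega_j$ tend to zero.*

**(B)** *Let $\delta>0$ and $T\le T_1<\infty$, and let $\mathcal S$ be a compact set of admissible initial states. With the plant and all other design data fixed, there are gains $\varsigma_{z_i},\varsigma_{\omega_j}\ge1$ with the following property. Every maximal solution starting in $\mathcal S$, whether or not it satisfies (H), exists on $[0,T_1]$ and obeys*

$$|z_i(t)|\le\delta,\qquad|\omega_j(t)|\le\delta,\qquad|e(t)|\le\rho_T\delta\qquad(T\le t\le T_1).$$

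With the gains of (B), a solution from $\mathcal S$ that satisfies (H) thus has every property asserted in Theorem 1 of [G].

**Proof of (A).** We work on $[0,t_f)$. The letter $C$ denotes constants independent of time.

*Step 1: the filters.* By (7), (4) and (H),

$$\frac{d}{dt}\frac{\omega_j^2}{2}\le-\varsigma_{\omega_j}\omega_j^2+(\gamma_j-\hat\gamma_j)|\omega_j|+\varepsilon .$$

By Lemma 1, $\omega_j$ and $\hat\gamma_j$ are bounded and $\omega_j^2$ is integrable.

*Step 2: the errors, from $i=n$ down to $i=1$.* Suppose that $z_{i+1}^2$ is bounded and integrable, which is trivial for $i=n$. Then the same is true of

$$h_i=\varepsilon+b+\omega_i^2+z_{i+1}^2 .$$

By (3) and (5), $|z_if_i|\le C(|z_i|\|\Phi_i\|+\varepsilon+|z_i|b)$. Apply $|z_i|w\le z_i^2+w^2$ with $w=b$, $|\omega_i|$ and $|z_{i+1}|$. The last term of (9) is then at most

$$C\big(|s_i|\|\Phi_i\|+\kappa_iz_i^2+\kappa_ih_i\big).$$

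The identity $\lambda_1=1+\lambda_1z_1^2$ gives $\kappa_i\le C+\kappa_iz_i^2$. Since $h_i$ is bounded, it follows that $\kappa_ih_i\le C(h_i+\kappa_iz_i^2)$. Since $z_i/4$ is an entry of $\Phi_i$, (4) gives

$$\tfrac14\kappa_iz_i^2\le|s_i|\|\Phi_i\|\le m_i+\varepsilon .$$

Hence (9) becomes

$$\dot Y_i\le-2\varsigma_{z_i}Y_i+(C-\hat\vartheta_i)m_i+Ch_i .$$

By Lemma 1, $Y_i$ and $\hat\vartheta_i$ are bounded and $Y_i$ is integrable. So $z_i^2$ is bounded and integrable, and the induction continues.

*Step 3: the remaining signals, from $i=1$ up to $i=n$.* Since $Y_1$ is bounded, $\sup|z_1|<1$ and $\kappa_1$ is bounded. Suppose that $\bar x_i$ and $\dot\alpha_{i-1}^c$ are bounded, as they are for $i=1$. Then $\Phi_i$ is bounded, and by (4) so are $\bar\alpha_i$ and $\alpha_i$. For $i<n$, the signals $\alpha_i^c=\alpha_i+\omega_i$ and $x_{i+1}=\alpha_i^c+z_{i+1}$ are therefore bounded, and so is $\dot\alpha_i^c$ by (7).

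All signals are thus bounded and the solution cannot reach the boundary of the domain in finite time, so $t_f=\infty$. The last assertion of Lemma 1 gives $\omega_j\to0$ and $z_i\to0$, and hence $e=\rho z_1\to0$. ∎

**Proof of (B).** We may assume $\delta\le1/2$. Let $\tau$ be the supremum of the times $t<\min\{T_1,t_f\}$ such that, on $[0,t]$,

$$Y_i\le Y_i(0)+1,\qquad|\omega_j|\le1\qquad\text{for all }i,j. \tag{10}$$

Repeat Step 3 on $[0,\tau)$, now bounding $\hat\gamma_i$ and $\hat\vartheta_i$ at stage $i$ by integrating (8) over a time at most $T_1$. All signals are bounded and $\sup|z_1|<1$. Hence $\tau<t_f$, and we may work on $[0,\tau]$.

Because $z_{i+1}(0)=x_{i+1}(0)-\alpha_i(0)$, this induction gives bounds that are uniform over $\mathcal S$ and depend on the gains as follows:

- The bounds on $Y_i(0),s_i,\bar x_i,f_i,\Phi_i,\hat\vartheta_i$ and $\dot\alpha_{i-1}^c$ involve only gains of index less than $i$.
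- The bounds on $\alpha_i$ and $x_{i+1}$ involve only those gains and $\varsigma_{z_i}$.

So (9) yields $\dot Y_i\le-2\varsigma_{z_i}Y_i+C_i(1+|z_{i+1}|)$, where $C_i$ involves only gains of index less than $i$. With $I_i=\int_0^\tau|z_i|$, we obtain

$$Y_i(t)\le\exp(-2\varsigma_{z_i}t)\,Y_i(0)+\frac{C_i}{2\varsigma_{z_i}}+C_iI_{i+1}. \tag{11}$$

We choose the gains in the order $\varsigma_{z_1},\varsigma_{\omega_1},\varsigma_{z_2},\dots,\varsigma_{z_n}$, together with tolerances $\eta_i>0$, starting from $\eta_1=1$.

*Choice of $\varsigma_{z_i}$.* By (11) and $z_i^2\le2\underline g_iY_i$, we can take $\varsigma_{z_i}$ so large and $\eta_{i+1}$ so small that $I_{i+1}\le\eta_{i+1}$ implies

$$I_i\le\eta_i,\qquad Y_i\le Y_i(0)+\tfrac12\ \text{ on }[0,\tau],\qquad|z_i(t)|\le\delta\ \text{ for }T\le t\le\tau. \tag{12}$$

*Choice of $\varsigma_{\omega_i}$, for $i<n$.* At this point $\alpha_i$ is a fixed continuous function of $t,r,\bar x_i,\hat\vartheta_1,\dots,\hat\vartheta_i$ and of the $\alpha_j^c,\hat\gamma_j$ with $j<i$. These arguments stay in a compact subset of its domain and have bounded derivatives. Neither that set nor those bounds depend on the gains still to be chosen. By uniform continuity there is a constant $L$, also independent of those gains, such that

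$$|\alpha_i(t)-\alpha_i(t')|\le\delta/2+L|t-t'|\qquad(t,t'\in[0,\tau]).$$

The filter (7) has the form $\dot\alpha_i^c=-K(t)(\alpha_i^c-\alpha_i)$ with $K\ge\varsigma_{\omega_i}$. For fixed $t$, put $E(t')=\exp(-\int_{t'}^tK)$. Then

$$\alpha_i^c(t)=E(0)\alpha_i(0)+\int_0^t\dot E(t')\,\alpha_i(t')\,dt' \tag{13}$$

is an average of past values of $\alpha_i$, with nonnegative weights of total mass one. Integration by parts gives $tE(0)+\int_0^t(t-t')\dot E(t')\,dt'=\int_0^tE$. Therefore

$$|\omega_i(t)|\le\frac\delta2+L\int_0^tE\le\frac\delta2+\frac{L}{\varsigma_{\omega_i}} .$$

Taking $\varsigma_{\omega_i}\ge\max\{1,2L/\delta\}$ ensures $|\omega_i|\le\delta$ on $[0,\tau]$.

Finally, $I_{n+1}=0$, so (12) holds for $i=n,n-1,\dots,1$ in turn. Every inequality in (10) is then strict at $\tau$, which forces $\tau=T_1$. ∎

**Remark 1.** If $\omega_j$ and $\hat\gamma_j$ are bounded, integrating (8) shows that $|\omega_j|$, and hence $\omega_j^2$, is integrable. Steps 2 and 3 need nothing more. So, even without (H), boundedness of these filter signals implies boundedness of all signals and $z_i\to0$.

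**Remark 2.** Theorem 1 of [G] does not say which parameters make the region small, but its proof suggests increasing $\bar\sigma$. The bound given there contains a term $\bar\chi/\bar\sigma$, and the definition of $\bar\chi$ forces $\bar\chi\ge\bar\sigma\vartheta_1^2$ for a fixed $\vartheta_1>0$. That bound therefore does not tend to zero. Part (B) tunes the gains $\varsigma$ instead and holds for every $\bar\sigma$. We make no claim about increasing $\bar\sigma$ alone.

## 4 Examples

Both examples use the plant

$$\dot\xi=-\xi,\qquad\dot x_1=x_2+\theta_1(t),\qquad\dot x_2=u,\qquad y_d=0. \tag{14}$$

For bounded continuous $\theta_1$, it satisfies Assumptions 1–4, here and in [G]. One takes $g_i=\underline g_i=1$, $\phi_1=1$, $\phi_2=0$, $\Delta_i=\psi_{i1}=\psi_{i2}=0$ and $V=\xi^2$.

**Example 1 (the theorem fails without (H)).** Let $\theta_1(t)=\tanh(t\sin t)$. Suppose that some controller produces an input with $|u|\le M$ on $[0,\infty)$, where $M\ge1$. Put $t_k=2\pi k$ and $\ell=1/M$. For $0<v\le\ell$, we have $x_2(t_k+v)-x_2(t_k-v)\ge-2Mv$, and $\theta_1(t_k\pm v)\to\pm1$ as $k\to\infty$. By dominated convergence,

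$$\begin{aligned}
x_1(t_k+\ell)-2x_1(t_k)+x_1(t_k-\ell)&=\int_0^\ell\big(\dot x_1(t_k+v)-\dot x_1(t_k-v)\big)\,dv\\
&\ge2\ell-M\ell^2-o(1)=\frac1M-o(1).
\end{aligned}$$

Hence $\limsup_{t\to\infty}|e(t)|\ge1/(4M)$. No controller achieves both a bounded input and asymptotic tracking for this plant. For the controller (6)–(8), Remark 1 shows more: the boundedness assertion itself fails, for all gains and all admissible initial states.

**Example 2 (a bound on $\alpha_1$ is not enough, and (H) can hold).** Take $\varepsilon=\exp(-t)$, $\hat\psi_i=0$ and $\hat\vartheta_i(0)=1$, and let $\dot\rho$ be Lipschitz. Prescribe

$$x_1=\tfrac12\rho\,\varepsilon\,w,\qquad\text{where } w=\sin(\exp t)\ \text{ or }\ w=\sin t .$$

In both cases $\dot x_1$ is bounded. Run (6)–(8) and $\dot x_2=u$ with this $x_1$, and define $\theta_1=\dot x_1-x_2$. This produces a closed-loop solution of (14).

We check that it is global and that $\theta_1$ is bounded. Since $m_1=O(\varepsilon)$ and $\sigma_2$ is integrable, $\hat\vartheta_1$ stays between two positive constants. So $\alpha_1$ is bounded, and by (13) so is $\alpha_1^c$. Since $\hat\vartheta_2>0$, (9) gives $\dot Y_2\le\varepsilon$. Hence $z_2$, $x_2$ and $\theta_1$ are bounded. The estimates $\hat\gamma_1$ and $\hat\vartheta_2$ grow at most linearly, so the solution is global.

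Now $N(s,v)$ is a smooth function of $(s/\varepsilon,v)$, and $s_1/\varepsilon=\kappa_1w/2$. Thus $\alpha_1=0$ whenever $w=0$. Whenever $|w|=1$, $|\alpha_1|$ exceeds a fixed positive constant, because $\|\Phi_1\|\ge1$ and all nonzero terms of $\bar\alpha_1$ have the same sign.

- For $w=\sin(\exp t)$, these two kinds of instants alternate with gaps tending to zero. So $\dot\alpha_1^c$ cannot be bounded while $\omega_1\to0$. The conclusion of (A) fails although $\alpha_1$ is bounded.
- For $w=\sin t$, $\alpha_1$ is a smooth function of bounded Lipschitz signals, so (H) holds. Part (A) applies, and the disturbance $\theta_1=-\alpha_1+o(1)$ does not vanish.

## 5 Conclusion

Under the derivative bound (H) used in [G], the closed loop is a cascade of $2n-1$ scalar adaptive loops. One lemma then gives boundedness, prescribed performance and asymptotic convergence. Semi-global precision at the prescribed time needs no such bound. Since (H) is a condition on the solution, it would be useful to find conditions on the plant and the gains that guarantee it. By Example 1, they must restrict the unmatched uncertainties beyond Assumptions 1–4.

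## References

Bechlioulis, C. P. and Rovithakis, G. A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Automat. Control* 53, 2090–2099.

Corless, M. and Leitmann, G. (1983). Adaptive control of systems containing uncertain functions and unknown functions with uncertain bounds. *J. Optim. Theory Appl.* 41, 155–168.

Gkesoulis, A. K., Verginis, C. K., Karras, G. C. and Bechlioulis, C. P. (2026). Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems. arXiv:2610.04465.

[G] Golestani, M., Song, Y., Liu, W., Duan, G. and Kong, H. (2026). Practical prescribed-time prescribed performance control with asymptotic convergence – A vanishing σ-modification approach. arXiv:2601.14882.

Ilchmann, A., Ryan, E. P. and Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 471–493.

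Ioannou, P. A. and Kokotović, P. V. (1984). Instability analysis and improvement of robustness of adaptive control. *Automatica* 20, 583–594.

Jiang, Z.-P. and Praly, L. (1998). Design of robust adaptive controllers for nonlinear systems with dynamic uncertainties. *Automatica* 34, 825–840.

Li, Y.-X. (2022). Command filter adaptive asymptotic tracking of uncertain nonlinear systems with time-varying parameters and disturbances. *IEEE Trans. Automat. Control* 67, 2973–2980.

Liu, Y.-H. (2018). Adaptive dynamic surface asymptotic tracking for a class of uncertain nonlinear systems. *Int. J. Robust Nonlinear Control* 28, 1233–1245.

Song, Y., Wang, Y., Holloway, J. and Krstić, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83, 243–251.

Swaroop, D., Hedrick, J. K., Yip, P. P. and Gerdes, J. C. (2000). Dynamic surface control for a class of nonlinear systems. *IEEE Trans. Automat. Control* 45, 1893–1899.

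Teel, A. and Praly, L. (1995). Tools for semiglobal stabilization by partial state and output feedback. *SIAM J. Control Optim.* 33, 1443–1488.
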